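\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bb}{\boldsymbol{\hat\beta}}
\newcommand{\bt}{\boldsymbol{\tilde\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Lazy Metropolis sampling of random Fourier features]{Adaptive random Fourier features with lazy Metropolis sampling attain the optimal error constant}
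\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network $x\mapsto\sum_{k=1}^K\hat\beta_ke^{\mathrm{i}\omega_k\cdot x}$ is fitted to a function $f$ by least squares with Tikhonov parameter $\lambda>0$. Kammonen, Kiessling, Plech\'a\v{c}, Sandberg and Szepessy bounded its regularized risk by $(1+\lambda)(2\pi)^{-d}\|\hat f\|_{L^1}^2/K$ when the frequencies are drawn independently from the unknown density proportional to $|\hat f|$. They also proposed a heuristic Metropolis sampler for that density. We prove an error estimate for the dependent frequencies that a lazy version of the sampler actually produces from noisy data. As $K\to\infty$, its constant can be made arbitrarily close to $\lambda(2\pi)^{-d}\|\hat f\|_{L^1}^2$, with a number of least squares solves that is independent of $K$. No choice of frequencies gives a smaller constant when the data density has full support. For independent proposals the number of steps is explicit, and the estimate holds for every data distribution and every bounded continuous activation. For random walk proposals with exponent $\gamma$ we prove convergence to the predicted density, proportional to $|\hat f|^{\gamma/(\gamma+1)}$. The main tool is mean square convergence of the scaled amplitudes, which survives arbitrary changes of $o(K)$ frequencies.
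\end{abstract}

\maketitle

\section{Introduction}

Let $(x_n,y_n)$, $n=1,\dots,N$, be independent copies of a pair $(x,y)\in\R^d\times\R$. Here $x$ has law $\rho$ and $y=f(x)+\xi$, with $\E[\xi\,|\,x]=0$ and $\E[\xi^2]<\infty$. The task is to recover $f$ by a network with one hidden layer,
\[
\beta=\sum_{k=1}^K\hat\beta_k\varphi_{\omega_k},\qquad \varphi_\omega:=s(\omega,\cdot),\qquad \bb\in\C^K,\quad \bo\in\R^{Kd}.
\]
The activation $s$ is continuous in $\omega$, measurable in $x$, and satisfies $|s|\le1$. The main example is $s(\omega,x)=e^{\mathrm{i}\omega\cdot x}$, and the sigmoid is another. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and the scalar product, linear in the first argument, of $H=L^2(\rho;\C)$, and we assume $0\ne f\in H$. For a fixed $\lambda>0$, the regularized risk in excess of the noise variance, and its minimum over the amplitudes, are
\[
\Ll(\bb,\bo):=\|f-\beta\|^2+\lambda|\bb|^2,\qquad R(\bo):=\min_{\bb\in\C^K}\Ll(\bb,\bo).
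\]

Call $a\in L^1(\R^d)$ a \emph{representation} of $f$ if $f=\int a(\omega)\varphi_\omega\D\omega$ in $H$. For a probability density $p$ put
\[
V(a,p):=\int\frac{|a|^2}{p}\D\omega,\qquad J(p):=\inf\{V(a,p):a\text{ represents }f\},
\]
with $0/0=0$. Some results use the following hypothesis.
\begin{itemize}
\item[(F)] The activation is $e^{\mathrm{i}\omega\cdot x}$, the function $f$ is continuous with $f,\hat f\in L^1(\R^d)$, and $\rho$ has a density and has support $\R^d$.
\end{itemize}
Here $\hat f(\omega)=(2\pi)^{-d/2}\int f(x)e^{-\mathrm{i}\omega\cdot x}\D x$. Under (F), continuous functions that agree $\rho$-a.e.\ are equal, so $a=(2\pi)^{-d/2}\hat f$ is the only representation.

Following \cite{barron,jones}, Kammonen, Kiessling, Plech\'a\v{c}, Sandberg and Szepessy \cite[Theorems 2.1 and 2.2]{KKPSS} showed that Fourier features with independent frequencies of density $p$ satisfy
\begin{equation}\label{old}
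\E[R(\bo)]\le\frac{1+\lambda}{K}\,V(a,p),
\end{equation}
and that $V(a,p)$ takes its least value $\|a\|_{L^1}^2$ at $p_*=|a|/\|a\|_{L^1}$. Since $p_*$ is unknown, they introduced a sampler which accepts a proposed frequency $\omega_k'$ with probability $\min\{1,|\hat\beta_k'|^\gamma/|\hat\beta_k|^\gamma\}$. They motivated it by weak convergence of the amplitudes \cite[Proposition 3.1]{KKPSS}, proved for compactly supported $\hat f$ under a priori bounds on the amplitudes. They also observed that strong convergence would suggest a limit density proportional to $|\hat f|^{\gamma/(\gamma+1)}$ \cite[Remark 3.2]{KKPSS}. The estimate \eqref{old} does not apply to the output of the sampler, whose frequencies depend on each other and on the data.

The aim of this paper is to prove an error estimate for such output, with the best possible constant. We study a \emph{lazy} sampler, Algorithm~\ref{alg}:
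\begin{itemize}
\item the frequencies start as independent samples from a density $p_0$;
\item in each step, every frequency receives a new proposal with probability $\eta<1$;
\item all proposals are tested together, at the cost of two least squares solves per step.
\end{itemize}
Let $\bo^M$ denote the frequencies after $M$ steps, and let $N/K^2\to\infty$. The results are as follows.
\begin{itemize}
\item[(a)] Suppose only that the right hand side of \eqref{old} is finite for $p_0$. Draw the proposals from $p_0$, and add two small safeguards to the test. Then, for every $\rho$ and $s$, every $\gamma\ge3$ and every $M\ge\gamma^4$,
\begin{equation}\label{new}
\lim_{K\to\infty}K\,\E[R(\bo^M)]\le\lambda\Big(\|a\|_{L^1}+5\sqrt{V(a,p_0)/\gamma}\Big)^2 .
\end{equation}
This is Theorem~\ref{thm:ind}.
\item[(b)] Under (F), $K\inf_{\bo}R(\bo)\to\lambda\|a\|_{L^1}^2$ (Theorem~\ref{thm:opt}). Thus, as $\gamma\to\infty$, the sampler asymptotically solves the nonconvex training problem.
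\item[(c)] Under (F) and conditions on $p_0$, take Gaussian random walk proposals and the test of \cite{KKPSS} unchanged. As $K\to\infty$, then $\eta\to0$, and then $\eta M\to\infty$, the frequency density converges to the normalized $|\hat f|^{\gamma/(\gamma+1)}$. The error constant again tends to $\lambda\|a\|_{L^1}^2$ as $\gamma\to\infty$ (Theorem~\ref{thm:rw}).
\item[(d)] For independent frequencies, the factor $1+\lambda$ in \eqref{old} can be replaced for every $K$ by one that is no larger and tends to $\lambda$. Moreover $K\E[R]\to\lambda J(p)$ (Theorem~\ref{thm:iid}). If $J(p)<\infty$, the scaled amplitudes converge in mean square, without compact support or a priori bounds (Proposition~\ref{prop:amp}).
\end{itemize}
Thus the factor $1+\lambda$ becomes $\lambda$, which is eleven times smaller for the value $\lambda=0.1$ used in \cite{KKPSS}, and knowledge of $p_*$ is no longer needed. The results on the sampler are asymptotic in $K$, without a rate. They do not cover the choice $\eta=1$, or the start from $\bo=0$, made in \cite{KKPSS}.

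The closest earlier work concerns resampling. Particle filter resampling was added to the Metropolis method and studied numerically in \cite{KPST}, with \eqref{old} as the benchmark. The paper \cite{HKP} proves that a resampling method samples the frequencies asymptotically optimally as $K,N\to\infty$. To our knowledge that analysis is set on a frequency lattice and does not treat the Metropolis test, for which we know of no earlier convergence proof. Welper \cite{welper} obtains equidistribution and Barron type bounds for local minimizers of a loss on weight distributions. Random features \cite{RR} with independent weights have been analysed through leverage scores \cite{bach}, and through deterministic equivalents under concentration assumptions \cite{DLM}. The faster rates of \cite{SX,MY} concern the error without a fixed penalty, so they are consistent with (b).

Mean field Langevin methods also optimize the law of the hidden weights with the amplitudes eliminated; see \cite{WMC}. In our notation their penalty corresponds to $\lambda$ proportional to $K$, and then the amplitudes depend continuously on the empirical measure of the frequencies. For fixed $\lambda$ this continuity is lost, which is the main difficulty here. Once Proposition~\ref{prop:amp} has removed it, we can use the coupling method \cite{sznitman} and entropy estimates. Both were applied in \cite{CDF} to nonlinear Metropolis samplers with a known target.

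Section~\ref{sec:const} identifies the optimal constant and Section~\ref{sec:amp} treats the amplitudes. Section~\ref{sec:alg} describes the algorithm and its limit as $K\to\infty$. Section~\ref{sec:conv} proves (a) and (c).

\section{Optimal error constant}\label{sec:const}

\subsection{Dual description of the amplitudes}
The map $\omega\mapsto\varphi_\omega\in H$ is continuous, by dominated convergence. For $v\in H$ let $z_v(\omega):=\ip{v}{\varphi_\omega}$. Write $\|\cdot\|_p$ for the norm of $L^2(p\D\omega)$, and let $X_p$ be the closure of $\{z_v:v\in H\}$ in that space.

For $u\in L^2(p\D\omega)$, the function $up$ represents $f$ exactly when
\begin{equation}\label{rep}
\int u\,\overline{z_v}\,p\D\omega=\ip fv\qquad\text{for all }v\in H.
\end{equation}
If $J(p)<\infty$, all such $u$ have the same orthogonal projection $u_p$ onto $X_p$. Hence $u_pp$ represents $f$, $J(p)=\|u_p\|_p^2$, and
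\begin{equation}\label{dual}
2\re\ip fv-\|z_v\|_p^2=J(p)-\|z_v-u_p\|_p^2 .
\end{equation}
The supremum of the left hand side over $v$ is $J(p)$. This is also true when $J(p)=\infty$. Indeed, a finite supremum $C$ gives $|\ip fv|^2\le C\|z_v\|_p^2$ by scaling, and then the Riesz theorem solves \eqref{rep}. Under (F) we have $u_p=a/p$.

Now fix $\bo$, let $\bb$ minimize $\Ll(\cdot,\bo)$, and set $Sv:=\sum_k\ip v{\varphi_{\omega_k}}\varphi_{\omega_k}$. The normal equations say that the residual $r=f-\beta$ satisfies $\lambda\hat\beta_k=\ip r{\varphi_{\omega_k}}$. Therefore
\begin{equation}\label{resolvent}
r=\lambda(S+\lambda)^{-1}f,\qquad R(\bo)=\ip fr .
\end{equation}
Introduce
\[
v_K:=\frac K\lambda r,\qquad z_K:=z_{v_K},\qquad J_K:=\frac K\lambda R(\bo),\qquad
Q_K(v):=\frac1K\sum_{k=1}^K|z_v(\omega_k)|^2+\frac\lambda K\|v\|^2 .
\]
Since $Q_K$ is the quadratic form of $(S+\lambda)/K$, and this operator maps $v_K$ to $f$, we have
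\begin{gather}
K\hat\beta_k=z_K(\omega_k),\qquad J_K=\ip f{v_K}=Q_K(v_K),\label{energy}\\
Q_K(v_K-v)=J_K-2\re\ip fv+Q_K(v)\qquad\text{for all }v\in H.\label{square}
\end{gather}

\subsection{Approximation rates for independent frequencies}
The constant $1$ in \eqref{old} will be replaced by the cost of approximating a new feature by the earlier ones:
\[
e_k(\omega):=\min_{c\in\C^k}\Big\{\Big\|\varphi_\omega-\sum_{j=1}^kc_j\varphi_{\omega_j}\Big\|^2+\lambda|c|^2\Big\},
\qquad \bar e_K:=\frac1K\sum_{k=0}^{K-1}\E[e_k].
\]

\begin{theorem}\label{thm:iid}
Let $\omega_1,\omega_2,\dots$ be independent with density $p$. Then $0\le\bar e_K\le1$, and $\bar e_K\to0$ on $\supp p$. For every representation $a$ and every $K$,
\begin{equation}\label{finiteK}
\E[R(\bo)]\le\frac1K\int(\lambda+\bar e_K)\frac{|a|^2}p\D\omega .
\end{equation}
Moreover $K\E[R(\bo)]\to\lambda J(p)\in(0,\infty]$. If $J(p)<\infty$, then $\E|J_K-J(p)|\to0$.
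\end{theorem}

The proof combines the recursion familiar from greedy approximation \cite{jones,DT} with a rank one update, a device used for ridge regression in \cite{MR}.

\begin{proof}
The choice $c=0$ gives $e_k\le1$. If $n$ of the first $k$ features lie within distance $\varepsilon$ of $\varphi_\omega$, averaging them gives $e_k(\omega)\le\varepsilon^2+\lambda/n$. Hence $e_k(\omega)\to0$ almost surely for $\omega\in\supp p$, and so $\bar e_K(\omega)\to0$.

For \eqref{finiteK} we may assume $V(a,p)<\infty$. Let $S_k,r_k,R_k$ correspond to the first $k$ frequencies. Applying \eqref{resolvent} to $\varphi_\omega$ gives $e_k(\omega)=\lambda\ip{\varphi_\omega}{(S_k+\lambda)^{-1}\varphi_\omega}$. The Sherman--Morrison formula then yields
\[
R_k-R_{k+1}=\frac{|\ip{r_k}{\varphi_{\omega_{k+1}}}|^2}{\lambda+e_k(\omega_{k+1})}.
\]
Put $m_k=\E[R_k]>0$ and $c_k=\int(\lambda+\E[e_k])|a|^2/p$. Since $R_k=\int a(\omega)\ip{\varphi_\omega}{r_k}\D\omega$, the Cauchy--Schwarz inequality gives $m_k^2\le c_k(m_k-m_{k+1})$. Thus $1/m_{k+1}-1/m_k\ge1/c_k$, and
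\[
m_K\le\Big(\sum_{k<K}c_k^{-1}\Big)^{-1}\le K^{-2}\sum_{k<K}c_k,
\]
which is \eqref{finiteK}. Dominated convergence gives $\limsup\E[J_K]\le J(p)$.

By \eqref{square}, $J_K\ge2\re\ip fv-Q_K(v)$, and $Q_K(v)\to\|z_v\|_p^2$ almost surely. Taking a maximizing sequence of $v$ for the left hand side of \eqref{dual}, we get $\liminf J_K\ge J(p)$ almost surely. Fatou's lemma now gives $\E[J_K]\to J(p)$. If $J(p)<\infty$, then also $\E[(J(p)-J_K)_+]\to0$, and the last claim follows.
\end{proof}

\subsection{Optimal networks}
The density $p_*$ was derived in \cite{KKPSS} as the minimizer of an upper bound. The next theorem shows that it is optimal for the risk itself, even among deterministic choices of frequencies. It rests on the familiar relation between quadratic penalties and the total variation norm, cf.\ \cite{WMC}.

\begin{theorem}\label{thm:opt}
Assume \textup{(F)}. Then $K\inf_{\bo}R(\bo)\to\lambda\|a\|_{L^1}^2$. Every sequence of networks with $K\Ll(\bb,\bo)\to\lambda\|a\|_{L^1}^2$ satisfies
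\[
\frac1K\sum_{k=1}^K\big(K|\hat\beta_k|-\|a\|_{L^1}\big)^2\to0,\qquad
\frac1K\sum_{k=1}^K\delta_{\omega_k}\to p_*\D\omega\quad\text{weakly}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:iid} with $p=p_*$ gives the upper bound. Conversely, take networks with $K\Ll$ bounded and let $\mu_K=\sum_k\hat\beta_k\delta_{\omega_k}$. Then $\beta\to f$ in $H$, and
\begin{equation}\label{tv}
|\mu_K|(\R^d)^2\le\Big(\sum_k|\hat\beta_k|\Big)^2\le K|\bb|^2\le K\Ll/\lambda .
\end{equation}
Let $\mu$ be a weak-$*$ limit point of $\mu_K$ in $C_0(\R^d)^*$. Each $z_v$ lies in $C_0(\R^d)$ by the Riemann--Lebesgue lemma, so $\int\overline{z_v}\D\mu=\lim\ip\beta v=\ip fv$. Hence $\int e^{\mathrm{i}\omega\cdot x}\mu(\mathrm{d}\omega)=f(x)$ for $\rho$-a.e.\ $x$, and so for all $x$. Therefore $\mu=a\D\omega$, and
\[
\liminf_{K\to\infty}|\mu_K|(O)\ge\int_O|a|\D\omega\qquad\text{for every open set }O.
\]
With $O=\R^d$ and \eqref{tv}, this is the lower bound.

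For an optimal sequence, all terms in \eqref{tv} tend to $\|a\|_{L^1}^2$. Expanding the square proves the first limit. By that limit, $|\mu_K|(O)\le\|a\|_{L^1}K^{-1}\#\{k:\omega_k\in O\}+o(1)$, and the portmanteau theorem proves the second.
\end{proof}

\section{Strong convergence of the amplitudes $\hat\beta_k$}\label{sec:amp}

We shall compare the sampler with a system of independent frequencies. The two will differ at $o(K)$ indices, over which we have no control. Replacing these features can change the network by much more than the permitted error $K^{-1/2}$, so a direct perturbation argument fails. The remedy is that a positive fraction of the frequencies never moves.

Let $(\bar\omega_k,\omega_k^0,\chi_k)$, $k\ge1$, be i.i.d.\ triples. Here $\bar\omega_k$ has density $p$ and $\omega_k^0$ has density $p_0$. The variable $\chi_k\in\{0,1\}$ is independent of $\omega_k^0$, and $c:=\PP(\chi_k=1)>0$. For each $K$, let $\bo=(\omega_1,\dots,\omega_K)$ be any random vector on the same probability space. We assume:
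\begin{itemize}
\item[(B1)] $\omega_k=\omega_k^0$ whenever $\chi_k=1$;
\item[(B2)] the set $\mathcal I_K:=\{k\le K:\omega_k\ne\bar\omega_k\}$ satisfies $|\mathcal I_K|/K\to0$ in probability;
\item[(B3)] $J(p)<\infty$ and $V(u_pp,p_0)<\infty$.
\end{itemize}
We use $o_P$ and $O_P$ for orders in probability as $K\to\infty$.

\begin{proposition}\label{prop:amp}
Assume \textup{(B1)--(B3)}, and let $\bb$ minimize $\Ll(\cdot,\bo)$. Then
\[
\E|J_K-J(p)|\to0,\qquad
\frac1K\sum_{k=1}^K|K\hat\beta_k-u_p(\bar\omega_k)|^2=o_P(1),\qquad
K\|f-\beta\|^2=o_P(1).
\]
\end{proposition}

\begin{proof}
Write $a=u_pp$ and $u_k=u_p(\bar\omega_k)$. We first derive a priori bounds, and from them a law of large numbers for the random function $z_K$. We then prove the sharp upper bound on $J_K$, and conclude by duality.

\smallskip
\emph{Step 1.} Let $n_K=\sum_{k\le K}\chi_k$. The frequencies $\omega_k^0$ with $\chi_k=1$ form an i.i.d.\ sequence with density $p_0$, independent of $(\chi_k)$. Let $J_n^0$ be $n/\lambda$ times the value of $R$ for its first $n$ members. Since $J(p_0)<\infty$ by (B3), Theorem~\ref{thm:iid} shows that $(J_n^0)$ is uniformly integrable.

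Adding features cannot increase $R$. Hence (B1) gives $J_K\le(2/c)J^0_{n_K}$ when $n_K\ge cK/2$. The complementary event has exponentially small probability, and always $J_K\le K\|f\|^2/\lambda$. So $(J_K)$ is uniformly integrable, and \eqref{energy} gives $\|v_K\|=O_P(\sqrt K)$.

Fix $\omega\in\supp p_0$ and $\varepsilon>0$. There is $c'>0$ such that, with probability tending to one, at least $c'K$ indices satisfy $\|\varphi_{\omega_k}-\varphi_\omega\|\le\varepsilon$. For one of them $|z_K(\omega_k)|^2\le J_K/c'$, by \eqref{energy}. Thus $|z_K(\omega)|\le(J_K/c')^{1/2}+\varepsilon\|v_K\|$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{weak0}
z_K(\omega)=o_P(\sqrt K)\qquad\text{for each }\omega\in\supp p_0 .
\end{equation}

\smallskip
\emph{Step 2.} Let $(t_k,\nu_k)\in\R\times\R^d$ be i.i.d., with $\E[t_1^2]<\infty$ and with $\nu_1\in\supp p_0$ almost surely on $\{t_1\ne0\}$. Let $\psi:\R\to\R$ be $1$-Lipschitz with $\psi(0)=0$. For deterministic $v\in H$ put
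\[
Y_K(v):=\frac1K\sum_{k=1}^Kt_k\psi(\re z_v(\nu_k))-\E\big[t_1\psi(\re z_v(\nu_1))\big].
\]
We claim that
\begin{equation}\label{lln}
Y_K(v_K)=o_P(1),
\end{equation}
whatever the dependence between $v_K$ and $(t_k,\nu_k)$. The same proof applies with $\im$ in place of $\re$.

Fix $C,\varepsilon>0$. Choose a dense sequence in $\supp p_0$, and let $\Pi$ be the orthogonal projection onto the span of the features at its first $m$ points. By dominated convergence we can fix $m$ so that $\E[t_1^2\|(I-\Pi)\varphi_{\nu_1}\|^2]\le\varepsilon^2$. Set
\[
\mathcal V_K:=\{v:\|v\|\le C\sqrt K,\ \|\Pi v\|\le\varepsilon\sqrt K\}.
\]
By \eqref{weak0}, $\|\Pi v_K\|=o_P(\sqrt K)$. So $\PP(v_K\notin\mathcal V_K)\le\PP(\|v_K\|>C\sqrt K)+o(1)$.

Let $\sigma_k$ be independent uniform signs. The contraction principle \cite[Theorem 4.12]{LT} states that
\[
\E\sup_{w\in T}\Big|\sum_k\sigma_k\psi_k(w_k)\Big|\le2\,\E\sup_{w\in T}\Big|\sum_k\sigma_kw_k\Big|
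\]
for bounded $T\subset\R^K$ and $1$-Lipschitz functions $\psi_k$ vanishing at zero. We symmetrize, and apply it conditionally with $\psi_k(w)=t_k\psi(w/t_k)$, where $\psi_k=0$ if $t_k=0$. With $W=K^{-1}\sum_k\sigma_kt_k\varphi_{\nu_k}$ this gives
\begin{align*}
\E\sup_{\mathcal V_K}|Y_K|\le4\,\E\sup_{v\in\mathcal V_K}|\ip vW|
&\le4\sqrt K\,\E\big[\varepsilon\|W\|+C\|(I-\Pi)W\|\big]\\
&\le4\varepsilon\big(\E[t_1^2]^{1/2}+C\big).
\end{align*}
Letting $K\to\infty$, then $\varepsilon\to0$, and then $C\to\infty$ proves \eqref{lln}.

\smallskip
\emph{Step 3.} By (B3), $a$ vanishes a.e.\ outside $\supp p_0$. Apply \eqref{lln} to real and imaginary parts, with $\psi$ the identity and $\nu_k=\bar\omega_k$. This gives
\begin{equation}\label{JK}
J_K=\ip f{v_K}=\int a\,\overline{z_K}\D\omega=\frac1K\sum_{k=1}^Ku_k\overline{z_K(\bar\omega_k)}+o_P(1).
\end{equation}
We show that the indices in $\mathcal I_K$ contribute $o_P(1)$. For $L>0$ let $\Psi_L(z)=(|\re z|-L)_++(|\im z|-L)_+$. Then
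\[
|z|\le2L+\Psi_L(z),\qquad \Psi_L(z)\le2|z|\mathbf 1_{\{|z|>L\}}.
\]
Put $t_k=\chi_k|a(\omega_k^0)|/(c\,p_0(\omega_k^0))$, which is square integrable by (B3). By (B2) and the Cauchy--Schwarz inequality, $K^{-1}\sum_{\mathcal I_K}|u_k|=o_P(1)$. We use \eqref{lln} for $(|u_k|,\bar\omega_k)$, and then for $(t_k,\omega_k^0)$ together with (B1):
\begin{align*}
\frac1K\sum_{k\in\mathcal I_K}|u_k||z_K(\bar\omega_k)|
&\le\frac1K\sum_{k=1}^K|u_k|\Psi_L(z_K(\bar\omega_k))+o_P(1)\\
&=\int|a|\Psi_L(z_K)\D\omega+o_P(1)
=\frac1K\sum_{k=1}^Kt_k\Psi_L(z_K(\omega_k))+o_P(1).
\end{align*}
The last sum involves $z_K$ only at the actual frequencies, where \eqref{energy} controls it. Splitting according to whether $t_k\le\sqrt L$, we bound it by
\[
\frac{2J_K}{\sqrt L}+2J_K^{1/2}\Big(\frac1K\sum_{k=1}^Kt_k^2\mathbf 1_{\{t_k>\sqrt L\}}\Big)^{1/2}.
\]
This tends to zero in probability when $K\to\infty$ and then $L\to\infty$.

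For the other indices $\bar\omega_k=\omega_k$. Hence \eqref{JK} and \eqref{energy} give $J_K\le\frac1{2K}\sum_k|u_k|^2+\frac12J_K+o_P(1)$, that is,
\begin{equation}\label{upper}
J_K\le J(p)+o_P(1).
\end{equation}

\smallskip
\emph{Step 4.} Fix $v\in H$. Since $z_v$ is bounded, (B2) gives, in probability,
\[
Q_K(v)\to\|z_v\|_p^2,\qquad \frac1K\sum_k|z_v(\omega_k)-u_k|^2\to\|z_v-u_p\|_p^2 .
\]
By \eqref{square} and \eqref{dual},
\[
\frac1K\sum_{k=1}^K|K\hat\beta_k-z_v(\omega_k)|^2+\frac\lambda K\|v_K-v\|^2
=J_K-J(p)+\|z_v-u_p\|_p^2+o_P(1).
\]
The left hand side is nonnegative, and $\|z_v-u_p\|_p$ can be made arbitrarily small. With \eqref{upper}, this shows that $J_K\to J(p)$ in probability, and hence in mean by Step 1. It also gives the convergence of the amplitudes, and $K\|f-\beta\|^2=\lambda^2\|v_K\|^2/K=o_P(1)$.
\end{proof}

\begin{remark}
Independent frequencies are the case $\omega_k=\bar\omega_k=\omega_k^0$, $\chi_k=1$. Under (F) and $V(a,p)<\infty$ we obtain $K^{-1}\sum_k|K\hat\beta_k-a(\omega_k)/p(\omega_k)|^2\to0$ in probability. This is the strong convergence supposed in \cite[Remark 3.2]{KKPSS}.
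\end{remark}

\section{Description of the algorithm and its limit}\label{sec:alg}

The algorithm has access only to the data. Its amplitudes $\bt$ solve
\begin{equation}\label{ls}
\min_{\bt\in\C^K}\Big\{\frac1N\sum_{n=1}^N\Big|y_n-\sum_{k=1}^K\tilde\beta_ks(\omega_k,x_n)\Big|^2+\lambda|\bt|^2\Big\},
\end{equation}
with the same data in every step. Proposals are drawn from a transition density $g(\omega,\omega')$. For $\gamma>0$ and $\kappa,\theta\ge0$ the acceptance function is
\[
\alpha(t,t'):=\min\Big\{1,\ \theta+\Big(\frac{t'^2+\kappa}{t^2+\kappa}\Big)^{\gamma/2}\Big\},
\]
with $\alpha=1$ if $t=\kappa=0$. The test of \cite{KKPSS} is the case $\kappa=\theta=0$. A positive $\kappa$ avoids comparing two vanishing amplitudes. A positive $\theta$ keeps any region from being emptied, as in defensive importance sampling \cite{hesterberg}.

\begin{algorithm}[ht]
\caption{Adaptive random features with lazy Metropolis sampling}\label{alg}
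\begin{algorithmic}
\STATE \textbf{Input:} data, $p_0$, $g$, $\eta\in(0,1)$, $\gamma$, $\kappa$, $\theta$, $\lambda$, number of steps $M$
\STATE draw $\omega_1,\dots,\omega_K$ independently from $p_0$
\FOR{$n=0$ \textbf{to} $M-1$}
\STATE select each index $k$ independently with probability $\eta$
\STATE draw $\omega_k'$ from $g(\omega_k,\cdot)$ for the selected $k$, and set $\omega_k'\gets\omega_k$ for the others
\STATE $\bt,\bt'\gets$ solutions of \eqref{ls} for $\bo$ and for $\bo'$
\STATE for each $k$ draw $U_k$ uniformly from $[0,1]$, and set $\omega_k\gets\omega_k'$ if $U_k<\alpha(K|\tilde\beta_k|,K|\tilde\beta_k'|)$
\ENDFOR
\STATE \textbf{Output:} $\bo^M:=\bo$ and the solution $\bt$ of \eqref{ls} for $\bo^M$
\end{algorithmic}
\end{algorithm}

All random draws are independent of each other and of the data. We consider two settings.
\begin{itemize}
\item[(I)] \emph{Independent proposals.} Here $g(\omega,\omega')=p_0(\omega')$, $\kappa>0$ and $J(p_0)<\infty$. The law $\rho$ and the activation are arbitrary.
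\item[(W)] \emph{Random walk proposals.} Here (F) holds, $\kappa=\theta=0$, and $g(\omega,\omega')=G(\omega'-\omega)$ for a nondegenerate centered Gaussian density $G$. Also $V(a,p_0)<\infty$, and $p_0=0$ a.e.\ on $\{a=0\}$.
\end{itemize}
The last condition is automatic if $\hat f\ne0$ a.e. This holds for every exponentially decaying $f$, because $\hat f$ is then analytic.

Proposition~\ref{prop:amp} suggests the following recursion for the density $q_n$ of the proposed frequencies, the accepted flux $F_n$, and the density $p_{n+1}$ after the step:
\begin{equation}\label{mf}
\begin{aligned}
q_n(\omega')&=(1-\eta)p_n(\omega')+\eta\int p_n(\omega)g(\omega,\omega')\D\omega,\\
F_n(\omega,\omega')&=p_n(\omega)g(\omega,\omega')\,\alpha\big(|u_{p_n}(\omega)|,|u_{q_n}(\omega')|\big),\\
p_{n+1}(\omega)&=p_n(\omega)+\eta\int\big(F_n(\omega',\omega)-F_n(\omega,\omega')\big)\D\omega'.
\end{aligned}
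\end{equation}
Both $q_n$ and $p_{n+1}$ are at least $(1-\eta)^{n+1}p_0$. Hence $J$ is finite on them and the recursion is well defined.

\begin{theorem}\label{thm:mf}
Assume \textup{(I)} or \textup{(W)}, fix the parameters of Algorithm~\ref{alg}, and let $K\to\infty$ with $N/K^2\to\infty$. Then $KR(\bo^M)\to\lambda J(p_M)$ in mean, and in probability
\[
K\Ll(\bt,\bo^M)\to\lambda J(p_M),\qquad K\Big\|f-\sum_k\tilde\beta_k\varphi_{\omega_k^M}\Big\|^2\to0 .
\]
Moreover, there are independent $\bar\omega_k^M$ with density $p_M$ such that
\[
\frac1K\#\{k:\omega_k^M\ne\bar\omega_k^M\}=o_P(1),\qquad
\frac1K\sum_{k=1}^K|K\tilde\beta_k-u_{p_M}(\bar\omega_k^M)|^2=o_P(1).
\]
\end{theorem}

\begin{proof}
Draw in advance the initial frequencies, the selections, the uniform variables and the innovations. The innovations are samples from $p_0$ in (I) and Gaussian increments in (W).

\smallskip
\emph{Step 1: finite data.} Given these variables, the $k$th frequency and its proposals lie in a list of at most $2^M$ points, and this list does not depend on the data. For a configuration taken from the lists, let $\Gamma_{jk}=\ip{\varphi_{\omega_k}}{\varphi_{\omega_j}}$ and $b_j=\ip f{\varphi_{\omega_j}}$. Let $\tilde\Gamma$ and $\tilde b$ be their empirical versions, so that $(\Gamma+\lambda)\bb=b$ and $(\tilde\Gamma+\lambda)\bt=\tilde b$.

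The empirical entries are unbiased, with variances at most $1/N$ and $\E[y^2]/N$ respectively. Sum these variances over all pairs of listed points, and over all listed points. Uniformly over the configurations, we obtain
\[
\|\tilde\Gamma-\Gamma\|^2=O_P(K^2/N)=o_P(1),\qquad|\tilde b-b|^2=O_P(K/N)=o_P(1/K).
\]
The vector $w:=(\Gamma+\lambda)(\bt-\bb)$ equals $\tilde b-b-(\tilde\Gamma-\Gamma)\bt$. Hence $|w|\le o_P(K^{-1/2})+o_P(1)(|\bb|+|w|/\lambda)$. For any random configuration with $KR(\bo)=O_P(1)$ we have $|\bb|=O_P(K^{-1/2})$, and therefore
\begin{equation}\label{data}
\Ll(\bt,\bo)-R(\bo)=\Big\|\sum_k(\tilde\beta_k-\hat\beta_k)\varphi_{\omega_k}\Big\|^2+\lambda|\bt-\bb|^2\le\frac{|w|^2}\lambda=o_P(1/K).
\end{equation}
In particular $K^{-1}\sum_k|K\tilde\beta_k-K\hat\beta_k|^2=o_P(1)$.

\smallskip
\emph{Step 2: coupling.} Define $\bar\omega_k^n$ and its proposal $\bar\omega_k'$ from the same random variables as the algorithm, but with the acceptance probability
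\[
\bar\alpha_k=\alpha\big(|u_{p_n}(\bar\omega_k^n)|,|u_{q_n}(\bar\omega_k')|\big).
\]
These processes are i.i.d.\ in $k$. By \eqref{mf}, $\bar\omega_k^n$ has density $p_n$ and its proposal has density $q_n$.

Let $\chi_k$ indicate that $k$ is never selected. Then (B1) holds for all current and proposed configurations, with $c=(1-\eta)^M$. Condition (B3) holds for $p_n$ and $q_n$. In (I) the reason is that both are at most $(n+2)p_0$, and in (W) the reason is that the representation is unique.

The function $\alpha$ is almost surely continuous at the argument defining $\bar\alpha_k$. This is clear in (I). In (W), $\alpha(t,0)=0$ for $t>0$, so by induction $p_n=0$ a.e.\ on $\{a=0\}$. Hence $|u_{p_n}(\bar\omega_k^n)|>0$ almost surely.

We prove (B2) by induction on $n$. It is trivial for $n=0$. If it holds for the frequencies at step $n$, it holds for their proposals. Proposition~\ref{prop:amp} and \eqref{data} then apply to both configurations. Let $k$ be a uniformly chosen independent index. Then
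\[
\big(K|\tilde\beta_k|,K|\tilde\beta_k'|\big)-\big(|u_{p_n}(\bar\omega_k^n)|,|u_{q_n}(\bar\omega_k')|\big)\to0\quad\text{in probability}.
\]
The second pair has a fixed law, carried by continuity points of $\alpha$. So the actual acceptance probability $\alpha_k$ satisfies $\alpha_k-\bar\alpha_k=o_P(1)$. The two decisions can differ only if $|U_k-\bar\alpha_k|\le|\alpha_k-\bar\alpha_k|$. Since $U_k$ is independent of $\bar\alpha_k$, this has probability at most $2\varepsilon+o(1)$ for every $\varepsilon>0$. This proves (B2) at step $n+1$.

Proposition~\ref{prop:amp} and \eqref{data} at step $M$ give all the assertions.
\end{proof}

Under (F), the theorem also shows that
\begin{equation}\label{equi}
\frac1K\sum_{k=1}^K\big(K|\tilde\beta_k|-\|a\|_{L^1}\big)^2\to J(p_M)-\|a\|_{L^1}^2\quad\text{in probability}.
\end{equation}
So both the risk and the equidistribution of the amplitudes are governed by the deterministic number $J(p_M)$.

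\section{Convergence to the optimal constant}\label{sec:conv}

Throughout this section $N/K^2\to\infty$.

\subsection{Independent proposals}

\begin{theorem}\label{thm:ind}
Let $a$ be any representation of $f$ with $V(a,p_0)<\infty$. In setting \textup{(I)}, take $\gamma\ge3$, $\theta=1/\gamma$, $\eta=\gamma^{-3}$ and $0<\kappa\le\|a\|_{L^1}^2$. Then, for every $M\ge\gamma^4$,
\[
\lim_{K\to\infty}K\,\E[R(\bo^M)]=\lambda J(p_M)\le\lambda\Big(\|a\|_{L^1}+5\sqrt{V(a,p_0)/\gamma}\Big)^2 .
\]
The scaled risk $K\Ll(\bt,\bo^M)$ of the output has the same limit in probability.
\end{theorem}

Since $\|f\|\le\|a\|_{L^1}$, any $\kappa\in(0,\|f\|^2]$ serves for all representations at once.

\begin{proof}
By Theorem~\ref{thm:mf} it remains to bound $J(p_M)$. Put $B=\|a\|_{L^1}$ and $V=V(a,p_0)$, so that $B^2\le V$. For fixed $n$ write $p=p_n$, $q=q_n$, $u=u_p$, $u'=u_q$ and $J=J(p)$.

\smallskip
\emph{Step 1: the two least squares solutions are close.} Since $\theta\le\alpha\le1$,
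\[
(1-\eta)p+\eta\theta p_0\le p_{n+1}\le p+\eta p_0 .
\]
By induction $p_0\le\gamma p$. Consequently $|q-p|\le\gamma^{-2}p$ and $|p_{n+1}-p|\le\gamma^{-2}p$.

The norms $\|\cdot\|_p$ and $\|\cdot\|_q$ are equivalent, so $z:=u'-u$ lies in $X_p=X_q$. By \eqref{rep}, $\int(u'q-up)\bar z=0$, that is, $\int|z|^2q=\int u\bar z(p-q)$. Hence $\|z\|_p\le\frac98\gamma^{-2}\sqrt J$, and
\begin{equation}\label{close}
\int\big||u'|^2-|u|^2\big|\,p_0\D\omega\le\gamma\|z\|_p\big(2\sqrt J+\|z\|_p\big)\le\frac{3J}\gamma .
\end{equation}

\smallskip
\emph{Step 2: descent.} We have $(1+x)^{-1}\le1-x+2\gamma^{-4}$ for $|x|\le\gamma^{-2}$. Using the representation $up$, and then \eqref{close}, we find
\begin{align*}
J(p_{n+1})\le\int\frac{|u|^2p^2}{p_{n+1}}
&\le J-\eta\iint F_n(\omega,\omega')\big(|u(\omega')|^2-|u(\omega)|^2\big)+\frac{2\eta J}\gamma\\
&\le J-\eta\iint F_n(\omega,\omega')\big(|u'(\omega')|^2-|u(\omega)|^2\big)+\frac{5\eta J}\gamma .
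\end{align*}
The acceptance function satisfies
\[
\alpha(t,t')(t'^2-t^2)\ge(t'^2-t^2)_+-\frac{2t^2+\kappa}\gamma .
\]
For $t'\ge t$ this holds because $\alpha=1$. For $t'<t$, put $x=(t'^2+\kappa)/(t^2+\kappa)$, and use $t^2-t'^2=(1-x)(t^2+\kappa)$ and $x^{\gamma/2}(1-x)\le x^{\gamma/2}\log(1/x)\le1/\gamma$.

Integrate this inequality against $p(\omega)p_0(\omega')$, apply Jensen's inequality in $\omega$, and use \eqref{close} once more. The result is
\begin{equation}\label{descent}
J(p_{n+1})\le J-\eta\int(|u|^2-J)_+\,p_0\D\omega+\frac\eta\gamma(10J+\kappa).
\end{equation}
Since $u$ is the projection of $a/p$ onto $X_p$,
\begin{equation}\label{gap}
J=\int a\bar u\le B\sqrt J+\int|a|\big(|u|-\sqrt J\big)_+
\le B\sqrt J+\sqrt V\Big(\int(|u|^2-J)_+\,p_0\Big)^{1/2}.
\end{equation}

\smallskip
\emph{Step 3: the recursion.} Let $\Delta_n=(\sqrt{J(p_n)}-B)_+$ and $\tau=\sqrt{V/\gamma}$. By \eqref{gap}, the integral in \eqref{descent} is at least $J\Delta_n^2/V$. Treating $J\ge B^2$ and $J<B^2$ separately, and using $\kappa\le B^2$, we get
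\[
J(p_{n+1})\le(B+\Delta_n)^2\Big(1+\frac\eta V(11\tau^2-\Delta_n^2)\Big).
\]
Taking square roots gives
\begin{equation}\label{rec}
\sqrt{J(p_{n+1})}-B\le\Delta_n+\frac\eta{2V}(B+\Delta_n)(11\tau^2-\Delta_n^2).
\end{equation}

If $\Delta_n\ge4\tau$, the right hand side is at most $\Delta_n-5\eta\Delta_n^3/(32V)$. Then $\Delta_{n+1}\le\Delta_n$, and $\Delta_{n+1}^{-2}\ge\Delta_n^{-2}+5\eta/(16V)$ unless $\Delta_{n+1}=0$. If $\Delta_n\ge4\tau$ held for all $n\le M$, then $\eta M\ge\gamma$ would give $\Delta_M^2\le16\tau^2/5$, a contradiction. So $\Delta_n<4\tau$ for some $n\le M$.

Whenever $\Delta_n<4\tau$, we have $B+\Delta_n\le4\sqrt V$, and \eqref{rec} gives $\Delta_{n+1}\le\Delta_n+22\gamma^{-7/2}\tau\le5\tau$. Since the sequence does not increase while it is at least $4\tau$, it stays at most $5\tau$ from then on.
\end{proof}

\subsection{Random walk proposals}
We now use the Gaussian proposal and the test of \cite{KKPSS}. In addition to (W), assume
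\begin{equation}\label{tail}
\int\frac{|a|^{2\gamma/(\gamma+1)}}{p_0}\D\omega<\infty .
\end{equation}
Since $a$ is bounded, \eqref{tail} persists when $\gamma$ increases. By the Cauchy--Schwarz inequality it allows us to define the density
\[
\pi_\gamma:=\frac{|a|^{\gamma/(\gamma+1)}}{\int|a|^{\gamma/(\gamma+1)}\D\omega}.
\]
The ordinary Metropolis chain with proposal $G$ and target $\pi_\gamma$ has the Dirichlet form
\[
\mathcal E(v,w):=\frac12\iint G(\omega-\omega')\min\{\pi_\gamma(\omega),\pi_\gamma(\omega')\}\big(v(\omega)-v(\omega')\big)\big(w(\omega)-w(\omega')\big)\D\omega\D\omega'
\]
and the spectral gap $\Lambda:=\inf_w\mathcal E(w,w)/\mathrm{Var}_{\pi_\gamma}(w)\ge0$.

\begin{theorem}\label{thm:rw}
Assume \textup{(W)} and \eqref{tail}. For every $T\ge0$ the densities $p_{\lfloor T/\eta\rfloor}$ converge in $L^1$, as $\eta\to0$, to a density $P_T$. As $T\to\infty$, $P_T\to\pi_\gamma$ in $L^1$. Furthermore
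\begin{equation}\label{rwlimit}
\lim_{T\to\infty}\lim_{\eta\to0}\lim_{K\to\infty}K\,\E\big[R(\bo^{\lfloor T/\eta\rfloor})\big]
=\lambda\int|a|^{\frac\gamma{\gamma+1}}\D\omega\int|a|^{\frac{\gamma+2}{\gamma+1}}\D\omega,
\end{equation}
and the right hand side tends to $\lambda\|a\|_{L^1}^2$ as $\gamma\to\infty$. If $\pi_\gamma/L\le p_0\le L\pi_\gamma$ for some $L\ge1$, then $\|P_T-\pi_\gamma\|_{L^1}$ and $|J(P_T)-J(\pi_\gamma)|$ are $O(e^{-\Lambda T})$.
\end{theorem}

\begin{proof}
We work on $\Omega=\{a\ne0\}$. Up to null sets, this is the set where each $p_n$ is positive, and $F_n$ vanishes outside $\Omega\times\Omega$. For a positive probability density $P$ on $\Omega$ define
\begin{align*}
F_P(\omega,\omega')&=G(\omega-\omega')P(\omega)\min\Big\{1,\Big(\frac{|a(\omega')|P(\omega)}{|a(\omega)|P(\omega')}\Big)^\gamma\Big\},\\
\mathcal M(P)(\omega)&=\int_\Omega\big(F_P(\omega',\omega)-F_P(\omega,\omega')\big)\D\omega'.
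\end{align*}
The flux $F_n$ is $F_{p_n}$ with $p_n(\omega')$ replaced by $q_n(\omega')$.

\smallskip
\emph{Step 1: the limit $\eta\to0$.} Fix $T$ and let $\eta\le1/2$. From $(1-\eta)p_n\le p_{n+1}\le p_n+\eta G*p_n$ we get, for $n\le T/\eta+1$,
\[
\underline p:=e^{-2T-1}p_0\ \le\ p_n\ \le\ \overline p:=\sum_{j\ge0}\frac{(T+1)^j}{j!}G^{*j}*p_0\in L^1 .
\]
Let $P_t^\eta$ be the piecewise linear interpolant with $P^\eta_{n\eta}=p_n$. For $t\le T$ in $[n\eta,(n+1)\eta]$, both $P_t^\eta/p_n$ and $q_n/p_n$ lie between $1-\eta$ and $1+\eta(G*\overline p)/\underline p$. So their logarithms are bounded in modulus by a function $\varepsilon_\eta$ that does not depend on $t$ and tends to zero a.e.\ on $\Omega$. It follows that
\[
|F_n-F_{P_t^\eta}|(\omega,\omega')\le G(\omega-\omega')\overline p(\omega)\min\{1,(1+\gamma)\varepsilon_\eta(\omega)+2\gamma\varepsilon_\eta(\omega')\}.
\]
By dominated convergence, $\|\partial_tP_t^\eta-\mathcal M(P_t^\eta)\|_{L^1}\le\delta_\eta$ for a.e.\ $t\le T$, where $\delta_\eta\to0$.

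The flux $F_P(\omega,\omega')$ is nondecreasing in $P(\omega)$ and nonincreasing in $P(\omega')$. As usual for conservative monotone evolutions \cite{CT}, this gives contraction in $L^1$. Indeed, with $\zeta=\mathbf 1_{\{P>\tilde P\}}$,
\[
\int\zeta\big(\mathcal M(P)-\mathcal M(\tilde P)\big)=\iint(F_P-F_{\tilde P})(\omega,\omega')\big(\zeta(\omega')-\zeta(\omega)\big)\le0,
\]
because the integrand is nonpositive. Hence $\int(P_t^\eta-P_t^{\eta'})_+\le t(\delta_\eta+\delta_{\eta'})$.

So $P_t^\eta$ converges in $L^1$, uniformly on $[0,T]$, to a density $P_t$ with $\underline p\le P_t\le\overline p$. On densities within these bounds $\mathcal M$ is continuous in $L^1$, by dominated convergence. Therefore $P_t=p_0+\int_0^t\mathcal M(P_{t'})\D t'$. Finally, $\|p_{\lfloor T/\eta\rfloor}-P_T^\eta\|_{L^1}\le2\eta$, and domination by $|a|^2/\underline p$ gives
\begin{equation}\label{Jeta}
J(p_{\lfloor T/\eta\rfloor})\to J(P_T)\qquad\text{as }\eta\to0.
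\end{equation}

\smallskip
\emph{Step 2: entropy inequalities.} Write $\pi=\pi_\gamma$ and $h_t=P_t/\pi$. A prime on $h$ or $\pi$ denotes the value at $\omega'$. Since $(|a|/P)^\gamma$ is a constant multiple of $\pi h^{-\gamma}$,
\[
F_P(\omega,\omega')=G(\omega-\omega')\min\{\pi h^{-\gamma},\pi'h'^{-\gamma}\}\,h^{1+\gamma}.
\]
If $h\ge h'$, the minimum is at least $\min\{\pi,\pi'\}h^{-\gamma}$, and $h^{1+\gamma}-h'^{1+\gamma}\ge h^\gamma(h-h')$. Thus
\begin{equation}\label{flux}
F_P(\omega,\omega')-F_P(\omega',\omega)\ge G(\omega-\omega')\min\{\pi,\pi'\}(h-h')\qquad\text{when }h\ge h'.
\end{equation}
The right hand side is the net flux of the Metropolis chain that knows the target $\pi$.

Let $\Phi$ be convex and $C^1$ on $(0,\infty)$, with derivative $\dot\Phi$ satisfying $-C(1+h^{-2})\le\dot\Phi(h)\le C$. We claim that
\begin{equation}\label{entropy}
\int\pi\Phi(h_{t_2})+\int_{t_1}^{t_2}\mathcal E\big(h_t,\dot\Phi(h_t)\big)\D t\le\int\pi\Phi(h_{t_1}),\qquad0\le t_1\le t_2 .
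\end{equation}
For a.e.\ $\omega$ the chain rule gives $\partial_t(\pi\Phi(h_t))=\dot\Phi(h_t)(I_t-O_t)$. Here $I_t$ and $O_t$ are the two terms of $\mathcal M(P_t)$, so $I_t\ge0$, $\int I_t\le1$ and $0\le O_t\le P_t$.

By \eqref{tail} and $P_t\ge\underline p$, the integral $\int\pi/h_t$ is bounded on bounded time intervals. Hence $\pi\Phi(h_t)$, $\dot\Phi(h_t)O_t$ and the positive part of $\dot\Phi(h_t)I_t$ are integrable, with bounds uniform on $[t_1,t_2]$. The chain rule, integrated in time, then shows that the negative part of $\dot\Phi(h_t)I_t$ is integrable on $[t_1,t_2]\times\Omega$ as well. We may therefore integrate over $\Omega$ and symmetrize in $(\omega,\omega')$. Since $\dot\Phi$ is nondecreasing, \eqref{flux} gives \eqref{entropy}.

\smallskip
\emph{Step 3: the limit $T\to\infty$.} For $L\ge1$ the functions
\[
\Phi_L(h)=\frac{(h-L)_+^2+(1-Lh)_+^2}{h}
\]
are admissible in \eqref{entropy}. They are bounded by $h+1/h$ and tend to zero pointwise as $L\to\infty$. Hence $\sup_t\int\pi\Phi_L(h_t)\le\int\pi\Phi_L(h_0)\to0$. Also $\Phi_L(h)\ge h/4$ for $h\ge2L$, and $\Phi_L(h)\ge1/(4h)$ for $h\le1/(2L)$. So the family $(h_t+1/h_t)_{t\ge0}$ is uniformly integrable with respect to $\pi$.

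For $\Phi_1(h)=(h-1)^2/h$ we have
\[
(h-h')\big(\dot\Phi_1(h)-\dot\Phi_1(h')\big)=\frac{(h-h')^2(h+h')}{(hh')^2}\ge\big(h^{-1/2}-h'^{-1/2}\big)^2 .
\]
By \eqref{entropy} and $G>0$, there are times $t_j\to\infty$ such that $h_{t_j}^{-1/2}(\omega)-h_{t_j}^{-1/2}(\omega')\to0$ for a.e.\ $(\omega,\omega')$. Fix a typical $\omega'$ and pass to a subsequence. Then $h_{t_j}$ converges a.e.\ to a constant in $[0,\infty]$. Uniform integrability and $\int\pi h_{t_j}=1$ force this constant to be $1$, and give $\int\pi\Phi_1(h_{t_j})\to0$.

The function $H_t:=\int\pi\Phi_1(h_t)$ is nonincreasing, so $H_t\to0$. Since $\int\pi/h_t=1+H_t$, the Cauchy--Schwarz inequality gives
\[
\|P_t-\pi\|_{L^1}\le H_t^{1/2},\qquad
|J(P_t)-J(\pi)|\le\Big\|\frac a\pi\Big\|_{L^\infty(\Omega)}^2\int\pi\Big|\frac1{h_t}-1\Big|
\le\Big\|\frac a\pi\Big\|_{L^\infty(\Omega)}^2\big(H_t(1+H_t)\big)^{1/2}.
\]
Here $|a|/\pi$ is a multiple of $|a|^{1/(\gamma+1)}$, and so is bounded. The right hand side of \eqref{rwlimit} is $\lambda J(\pi)$, so Theorem~\ref{thm:mf} and \eqref{Jeta} prove \eqref{rwlimit}. The limit $\gamma\to\infty$ follows by dominated convergence.

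Finally, suppose $1/L\le h_0\le L$. Then \eqref{entropy} with $\Phi_L$ gives $1/L\le h_t\le L$ for all $t$. Take $\Phi(h)=(h-1)^2$ on $(0,L]$, continued affinely. By \eqref{entropy}, the continuous function $Y(t)=\int\pi(h_t-1)^2$ satisfies $Y(t_2)+2\Lambda\int_{t_1}^{t_2}Y\le Y(t_1)$ for all $t_1\le t_2$. Hence $H_t\le LY(t)\le Le^{-2\Lambda t}Y(0)$, which gives the stated rate.
\end{proof}

\subsection{Comments on the constant and the complexity}
Under (F), Theorems~\ref{thm:ind} and \ref{thm:opt} show that for each $\varepsilon>0$ there are parameters, independent of $K$, for which
\[
\PP\Big(\Ll(\bt,\bo^M)\le(1+\varepsilon)\inf_{\bo\in\R^{Kd}}R(\bo)\Big)\to1\qquad\text{as }K\to\infty .
\]
The number $2M+1$ of least squares solves is polynomial in $1/\varepsilon$ and in the ratio $V(a,p_0)/\|a\|_{L^1}^2$. It depends on $d$ only through this ratio, which may itself be large. Without adaptation, Theorem~\ref{thm:iid} shows that the risk asymptotically exceeds the optimum by exactly this ratio. Theorem~\ref{thm:rw} gives the same optimality statement for random walk proposals, but without an explicit number of steps. In both cases \eqref{equi} shows that the amplitudes become equidistributed as $\varepsilon\to0$.

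\smallskip
\noindent\emph{Example (Gaussian target).} Assume (F) with $f(x)=e^{-\sigma^2|x|^2/2}$, the example of \cite[Section 2.2]{KKPSS}. Then $a$ is the density of $\mathcal N(0,\sigma^2I)$ and $\|a\|_{L^1}=1$. A multivariate Cauchy density $p_0$ satisfies (W) and \eqref{tail} for all $\sigma$ and $\gamma$. The limit \eqref{rwlimit} equals
\[
\lambda\big(1-(\gamma+1)^{-2}\big)^{-d/2}.
\]
The exponent $\gamma=3d-2$ recommended in \cite{KKPSS} therefore gives a constant within a factor $1+O(1/d)$ of the optimum. An exponent of order $\sqrt d$ already gives a bounded factor.

\end{document}
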